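# On Non-linear Index Coding and Graph Homomorphism: The Size of Universal Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ebrahimi and Jafari Siavoshani proved that a side information digraph has a scalar linear index code of length $k$ over $\mathbb F_q$ exactly when its complement is homomorphic to the complement of one finite digraph $H_k^q$. We extend this characterization to non-linear codes and determine how large the target must then be. To every map $F:\mathbb F_q^r\to\mathbb F_q^k$ we attach a digraph $H_F$. The identity map gives $H_k^q$, and the whole family characterizes the digraphs that have any code of length $k$ over $\mathbb F_q$.

For the main result, fix a finite alphabet and an integer length $k\ge k_0$, where $k_0$ depends on the alphabet and can be taken to be $58$ for binary messages. We prove that the smallest single digraph characterizing the existence of a code of length $k$ on all digraphs with at most $n$ vertices has $2^{\Theta(n^2)}$ vertices. In particular, no finite digraph works for all $n$. For the same fixed lengths, an encoder over $\mathbb F_q$ may have to depend on $\Omega(n)$ independent linear forms of the messages, and deciding whether a digraph has a code is NEXP-complete.

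## I. Introduction

In *index coding*, which goes back to Birk and Kol [1], one broadcast serves several receivers, each of which wants one message and already holds some of the others. The side information is described by a digraph $G$. The shortest scalar linear code has length equal to the minrank of $G$ [2], but non-linear codes can be much shorter [3], [4].

Linear codes of a fixed length have an exact description by graph homomorphisms. For undirected graphs it is due to Peeters [5] and was developed by Chlamtáč and Haviv [6]. Ebrahimi and Jafari Siavoshani [7] treated digraphs. Writing $G\preccurlyeq H$ when the complement of $G$ is homomorphic to the complement of $H$, they showed that the optimal length is monotone under $\preccurlyeq$, for both linear and non-linear codes. For scalar linear codes they also obtained a converse. There is a digraph $H_k^q$ on $\frac{q^k-1}{q-1}q^{k-1}$ vertices such that $G$ has a linear code of length $k$ over $\mathbb F_q$ if and only if $G\preccurlyeq H_k^q$.

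This paper concerns the converse for arbitrary codes. The known separations do not decide whether it holds, since a larger finite digraph might take the place of $H_k^q$. Nor is the chromatic number an obstruction, since a code of fixed length over a fixed alphabet bounds the chromatic number of the complement [9].

We first give a characterization of all codes over $\mathbb F_q$ by a family of digraphs $H_F$, which contains the theorem of [7] as a special case (Theorem 1). This part is elementary. Our main result (Theorem 2) determines the cost of replacing the family by one digraph. For every alphabet and every sufficiently large fixed length, the smallest target that is correct on all instances with at most $n$ receivers has $2^{\Theta(n^2)}$ vertices. Thus, up to the constant in the exponent, nothing is smaller than a list of all solvable instances, whereas in the linear case the size does not depend on $n$. For binary messages this holds from length $58$ on. For other alphabets our threshold is very large. Our instances are directed, and we make no claim about undirected ones.

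The construction also determines the complexity of the problem at these lengths. For linear codes, deciding whether a digraph has a code of a fixed length $k\ge2$ is NP-complete [8]. For non-linear codes over a fixed alphabet, Langberg and Sprintson [9] proved hardness under a variant of the Unique Games Conjecture; see also Chawin and Haviv [10]. Chen [11] proved undecidability for the asymptotic broadcast rate, where the alphabet is unbounded. We obtain NEXP-completeness with both the alphabet and the length held constant.

Section II contains the definitions. Sections III and IV prove Theorems 1 and 2, and Section V gives two applications.

## II. Notation and Problem Statement

### A. Notation and Preliminaries

Digraphs are finite and loopless, and $\overline G$ is the directed complement of $G$. A *homomorphism* is a map of vertices that sends arcs to arcs. As in [7], $G\preccurlyeq H$ means that there is a homomorphism $\overline G\to\overline H$.

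The alphabet $\mathcal X$ has $s\ge2$ elements. We identify it with $\mathbb Z_s$ unless a field is specified. For $x,x'\in\mathcal X^I$ and $T\subseteq I$, we write $x\equiv_Tx'$ if $x$ and $x'$ agree outside $T$. The bracket $[\cdot]$ denotes the truth value of a statement. For $x,x'\in\mathcal X^d$, let
$$\delta(x,x')=\big([x_1\ne x'_1],\dots,[x_d\ne x'_d]\big)\in\{0,1\}^d .$$

### B. Problem Statement

Let $G$ have vertex set $V$. Receiver $v\in V$ wants $x_v\in\mathcal X$ and knows the messages of its out-neighbours in $G$. Let $T_v$ be the set of its out-neighbours in $\overline G$. These index the other messages that $v$ does not know.

**Definition 1.** A *code of length $k$* for $G$ is a map $\Phi:\mathcal X^V\to\mathcal X^k$ such that each $x_v$ is determined by $\Phi(x)$ and the messages outside $T_v\cup\{v\}$. We write $\operatorname{ind}_{\mathcal X}(G)\le k$ if such a code exists. The length $k$ is always a positive integer.

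**Definition 2.** A digraph $U$ is *$(n,k)$-universal* if, for every digraph $G$ with at most $n$ vertices,
$$\operatorname{ind}_{\mathcal X}(G)\le k\iff G\preccurlyeq U .$$
The least number of vertices of such a digraph is denoted by $u_s(n,k)$.

Part (i) of the next lemma is the monotonicity theorem of [7].

**Lemma 1.**

(i) Let $\varphi:\overline G\to\overline H$ be a homomorphism. A code for $H$, applied to the sums of the messages over the fibres of $\varphi$, is a code for $G$.

(ii) If $\overline G$ is the disjoint union of $\overline{G_1},\dots,\overline{G_t}$ and each $G_i$ has a code of length $k$, then so does $G$.

*Proof.* (i) Receiver $v$ knows all messages in the fibres over the out-neighbours of $\varphi(v)$ in $H$, so it recovers the sum over its own fibre. It knows the other terms of that sum.

(ii) Broadcast the sum of the $t$ codewords. Each receiver can subtract all of them except its own. ∎

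## III. An Equivalent Formulation for Non-linear Index Coding

In this section $\mathcal X=\mathbb F_q$. Let $F:\mathbb F_q^r\to\mathbb F_q^k$ be any map. Call a pair $(B,W)$ of subspaces of $\mathbb F_q^r$ *separated* if $\dim B=1$ and
$$F(u+b+w)\ne F(u)\qquad\text{for all }u\in\mathbb F_q^r,\ b\in B\setminus\{0\},\ w\in W .$$
The vertices of $H_F$ are the separated pairs in which $W$ is inclusion-maximal for the given $B$. The complement $\overline{H_F}$ has an arc from $(B,W)$ to $(B',W')$ when $B'\subseteq W$. A separated pair has $B\not\subseteq W$, so there are no loops.

**Theorem 1.** For every digraph $G$, we have $G\preccurlyeq H_F$ if and only if there is a linear map $L:\mathbb F_q^V\to\mathbb F_q^r$ such that $x\mapsto F(u+Lx)$ is a code for $G$ for every $u\in\mathbb F_q^r$.

If $L$ is onto, the condition just says that $F\circ L$ is a code. If $F$ is the identity of $\mathbb F_q^k$, a vertex of $H_F$ is a line together with a complementary hyperplane. Then $H_F=H_k^q$, and Theorem 1 becomes Theorem 2 of [7].

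*Proof.* Write $Lx=\sum_vx_vb_v$, and put $B_v=\langle b_v\rangle$ and $W_v=\langle b_t:t\in T_v\rangle$. Receiver $v$ can decode for every $u$ exactly when $(B_v,W_v)$ is separated. If this holds for all $v$, enlarging each $W_v$ to a maximal choice gives a homomorphism $\overline G\to\overline{H_F}$.

Conversely, given a homomorphism $v\mapsto(B_v,W'_v)$, choose a non-zero $b_v\in B_v$ for each $v$. Then $W_v\subseteq W'_v$, so every pair $(B_v,W_v)$ is separated. ∎

The *rank* of a code $\Phi$ is the least $r$ such that $\Phi=F\circ L$ for some map $F$ and some linear $L:\mathbb F_q^V\to\mathbb F_q^r$. It is at most $|V|$, and for this least $r$ the map $L$ is onto.

**Corollary 1.**

(i) $\operatorname{ind}_{\mathbb F_q}(G)\le k$ if and only if $G\preccurlyeq H_F$ for some $F:\mathbb F_q^r\to\mathbb F_q^k$ with $r\le|V|$.

(ii) A family of digraphs has a common upper bound $H$ under $\preccurlyeq$ with $\operatorname{ind}_{\mathbb F_q}(H)\le k$ if and only if its members have codes of length $k$ and bounded rank.

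*Proof.* Part (i) is immediate from Theorem 1. In (ii), an upper bound $H$ gives codes of rank at most $|V(H)|$ by Lemma 1(i). Conversely, bounded rank involves only finitely many digraphs $H_F$. Each has a code of length $k$ by Theorem 1, and Lemma 1(ii) combines them. ∎

## IV. The Size of a Universal Digraph

**Theorem 2.** For every $s\ge2$ there is an integer $k_0(s)$, with $k_0(2)=58$, such that the following holds. For every $k\ge k_0(s)$ there is $\gamma>0$ with
$$2^{\gamma n^2}\le u_s(n,k)\le2^{n^2}$$
for all sufficiently large $n$. In particular, no finite digraph is $(n,k)$-universal for every $n$.

We outline the lower bound first. For each Boolean function $\phi$ of $d$ variables we build a solvable instance $G_\phi$ with $O(2^{d/2})$ vertices. Every code of length $k$ for $G_\phi$ must contain the truth table of $\phi$, and the table can be read through a fixed set $K$ of vertices. If two instances are glued along $K$, the result is solvable only when the two functions agree up to a permutation of the variables. A universal digraph must therefore offer at least $2^{2^d}/d!$ different images of $K$.

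The difficulty is that the length must stay constant as $d$ grows. Our tools have several precedents. Li [14] stores a table in a network code by letting the behaviour of a gadget depend on a selecting message. We store many bits in one function as the coefficients of a linear form, which is the Hadamard encoding of [15]. Forcing structure through translation-invariant equations is in the spirit of Greenfeld and Tao [16].

### A. Colouring Systems and Boolean Programs

**Definition 3.** A *colouring system* with $c$ tracks has a finite set $I$ of coordinates and two lists:

- *tests* $(T,R)$, where $T\subseteq I$ and $R$ is a reflexive relation on $\mathcal X^c$;
- *free sets* $T\subseteq I$, with $|T|\le3$.

A *solution* is a map $f:\mathcal X^I\to\mathcal X^c$ with two properties. For each test, $x\equiv_Tx'$ implies $(f(x),f(x'))\in R$. For each free set, $x\equiv_Tx'$ and $x\ne x'$ imply $f(x)\ne f(x')$. The components of $f$ are its *tracks*. The *size* of the system is the total number of coordinates, tests and free sets.

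Replacing $R$ by $R\cap R^{-1}$ does not change the solutions, so we may assume that the relations are symmetric. One test suffices to say that a track depends only on a given set of coordinates.

**Definition 4.** A *program* has Boolean variables $v_1,\dots,v_\ell$. The first $d\ge1$ are its *inputs*, and four variables are designated as *outputs*. It has conditions of two kinds:

- *local conditions*, which are arbitrary relations on three variables, not necessarily distinct;
- *exclusions*, of the form "if $v_l=1$ then $v_j=0$ for all $j\in Q$".

Its *size* is $\ell$ plus the number of conditions. An exclusion counts once, however large $Q$ is.

**Lemma 2.** A program of size $N$ can be turned in polynomial time into a colouring system of size $O(N)$ with $16$ tracks. The system has $d$ designated input coordinates and four designated output tracks. Writing $x\in\mathcal X^d$ for the input coordinates of a point, we have:

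(i) If every $b\in\{0,1\}^d$ is the input of a satisfying assignment $v(b)$, then there is a solution whose output tracks are the outputs of $v(\delta(x,0))$.

(ii) For every solution there are $o\in\mathcal X^d$ and satisfying assignments $v(x)$, $x\in\mathcal X^d$, such that $v(x)$ has input $\delta(x,o)$ and the output tracks are the outputs of $v(x)$.

*Proof.* The coordinates form four blocks. Block $0$ consists of the $d$ input coordinates, and blocks $1,2,3$ have $\ell$ coordinates each. A point is written $w=(x^0,x^1,x^2,x^3)$, with $x^0=x$. Every singleton is a free set. We introduce the tracks and tests in three stages, and prove (ii) along the way.

*Counters.* For $a=0,1,2,3$, take a track $\sigma_a$ that depends only on block $a$. For each coordinate $i$ of block $a$, add the test on $T=\{i\}$ which says: if $\sigma_a$ agrees, then all tracks agree. Since $\{i\}$ is free, $\sigma_a$ is then a bijection on each line in direction $i$.

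Let the *step* $\tau_i^a$ alter coordinate $i$ of block $a$ so that $\sigma_a$ increases by $1$. Its orbits are whole lines. It reads and alters only block $a$, so steps in different blocks commute. Put $\partial_i^at=t\circ\tau_i^a-t$.

If $\tau$ is a non-empty product of steps from distinct blocks, one test can impose any prescribed relation between $f(w)$ and $f(\tau w)$ for all $w$. Indeed, take $T$ to be the coordinates involved, and demand the relation whenever each corresponding counter has increased by $1$. This test is reflexive.

*Inputs.* Take four tracks $t_{01},t_{21},t_{23},t_{03}$, where $t_{ab}$ depends only on blocks $a$ and $b$. For $1\le i\le d$, with indices read modulo $d$, impose
$$
\begin{aligned}
\partial_i^0t_{01}&=\partial_i^2t_{21},&\qquad \partial_i^1t_{21}&=\partial_i^3t_{23},\\
\partial_i^2t_{23}&=\partial_{i+1}^0t_{03},&\qquad \partial_i^3t_{03}&=\partial_{i+1}^1t_{01}.
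\end{aligned}\tag{1}
$$
Each equation is one test, because each of its two tracks ignores the block in which the other is differentiated. For example, the first compares the increments of $t_{01}$ and $t_{21}$ under $\tau_i^0\tau_i^2$.

For $j\le d$, put $\xi_j=\partial_j^1t_{01}$. This function depends only on blocks $0,1$. By the last equation in (1), it also depends only on blocks $0,3$. Hence it is a function of $x$. Using the four equations in turn gives
$$
\partial_i^0\xi_j=\partial_j^1\partial_i^2t_{21}=\partial_i^2\partial_j^3t_{23}=\partial_j^3\partial_{i+1}^0t_{03}=\partial_{i+1}^0\xi_{j+1}.\tag{2}
$$
Add a track $t_*$, and impose $t_*=\partial_1^1t_{01}$ and $\partial_i^0t_*=[i=1]$ for all $i\le d$. Then (2) yields $\partial_i^0\xi_j=[i=j]$ for all $i,j\le d$. So $\xi_j$ depends only on $x_j$ and is a bijective function of it. Let $o_j$ be its zero.

*Variables.* Take tracks $p_1,p_2,p_3$, where $p_a$ depends only on blocks $0$ and $a$. Their increments under $\tau_i^1\tau_j^2\tau_l^3$ are $\partial_i^1p_1$, $\partial_j^2p_2$ and $\partial_l^3p_3$, so one test can impose any relation on this triple. For each $l\le\ell$, impose
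$$\partial_l^1p_1=\partial_l^2p_2=\partial_l^3p_3\in\{0,1\}.$$
The common value depends only on $x$, and we call it $v_l(x)$. Impose each local condition in the same way. For $j\le d$, use the increments of $t_{01}$ and $p_2$ under $\tau_j^1\tau_j^2$ to impose $v_j=[\xi_j\ne0]$.

For an exclusion $(l,Q)$, let $T$ consist of coordinate $l$ of block $1$ and the coordinates $Q$ of block $2$. Require that $p_1$ and $p_2$ do not both change. Applied to $w$ and $\tau_l^1\tau_j^2w$, this test rules out $v_l=v_j=1$ for each $j\in Q$.

Finally, for each output $v_l$, add an output track and require it to equal $\partial_l^1p_1$. We have used $4+5+3+4=16$ tracks and $O(N)$ tests, and (ii) holds.

For (i), let $\sigma_a=\sum_ix_i^a$, so that a step adds $1$ to a coordinate. With $v=v(\delta(x,0))$, put
$$
t_{ab}=\sum_{i\le d}x_i^ax_i^b\ \ (ab=01,21,23),\qquad t_{03}=\sum_{i\le d}x_{i+1}^0x_i^3,\qquad t_*=x_1^0,\qquad p_a=\sum_{l\le\ell}v_lx_l^a .
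$$
Let the output tracks be the outputs of $v$. Both sides of the four equations in (1) equal $x_i^1$, $x_i^2$, $x_i^3$ and $x_{i+1}^0$, respectively. Also $\xi_j=x_j$ and $\partial_l^ap_a=v_l$. In an exclusion test, $p_1$ can change only if $v_l=1$, and then $p_2$ does not change. Thus all tests hold, and the counters make every singleton free. ∎

### B. From Colouring Systems to Side Information Graphs

In this subsection, implied constants may depend on $s$, $c$ and $k$.

**Proposition 1.** Fix $s$ and $c$. There is $k_0$, equal to $3c+10$ when $s=2$, such that for every $k\ge k_0$ there are a finite set $K$ and a function $\Theta$, from maps $\mathcal X^K\to\mathcal X^k$ to $\mathcal X^c$, with the following property. A colouring system with $c$ tracks, coordinate set $I$ and size $N$ can be turned in polynomial time into a digraph $G$ with $O(N)$ vertices and $I\sqcup K\subseteq V(G)$, such that:

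(i) If the system has a solution, then $\operatorname{ind}_{\mathcal X}(G)\le k$.

(ii) If $\Phi$ is a code of length $k$ for $G$, then $x\mapsto\Theta(\Phi(x,\cdot,0))$ is a solution. Here $x$ is placed on $I$, the free argument on $K$, and $0$ on all other vertices.

It is essential that $K$ and $\Theta$ do not depend on the system. We say that $f$ is *read off* from $g$ if $f(x)$ is a function of the table $g(x,\cdot)$, and this function depends neither on the system nor on its solution. The proof consists of three reductions with this property. The first two use a variant of Whitney's argument for line graphs [17].

**Lemma 3.** Let $|W|\ge5$, and label every pair of distinct elements of $W$ by a two-element subset $e(w,w')$ of a set $\Omega$. Suppose that the labels are not all equal, and that on every triple the three labels either coincide or are the three sides of a triangle. Then there is an injection $\nu:W\to\Omega$ with $e(w,w')=\{\nu(w),\nu(w')\}$. Moreover, $\nu(w)$ is the common element of any two labels at $w$.

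*Proof.* Suppose that all three labels on $w_1,w_2,w_3$ equal $e$, and that $e(w,w_1)\ne e$ for some other $w$. Then $e(w,w_2)$ and $e(w,w_3)$ both complete $e$ and $e(w,w_1)$ to a triangle. So the triple $w,w_2,w_3$ has exactly two equal labels, which is impossible. Hence all labels at $w_1$ equal $e$, and then all labels equal $e$, contrary to the hypothesis.

Every triple therefore gives a triangle. The labels at a fixed $w$ are distinct and pairwise intersecting, and there are at least four of them. So they have a unique common element $\nu(w)$. In the triangle given by $w,w',w''$, the points $\nu(w)$ and $\nu(w')$ are the two ends of the side $e(w,w')$. ∎

A *difference system* is a colouring system in which each test requires $g(x)-g(x')\in D$ for a set $D=-D$ containing $0$. We write such a test as $(T,D)$.

**Lemma 4.** A colouring system with $c$ tracks on $I$ can be turned into a difference system on $J=I\sqcup I_0$, where $|I_0|=3$, whose size is larger by $O(1)$. It has $m$ tracks, where $m=3c+9$ if $s=2$ and $m=s^{c+3}$ otherwise. If the first system is solvable, so is the second. A solution of the first can be read off from any solution of the second.

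*Proof.* Let $\Omega=\mathcal X^c\times\mathcal X^3$. We use a map $\iota:\Omega\to\mathcal X^m$ with the following property. If at most three differences $\iota(\omega)-\iota(\omega')$, each with $\omega\ne\omega'$, add up to zero, then every element occurring in their pairs occurs at least twice.

For $s\ge3$, take the unit vectors. For $s=2$, identify $\Omega$ with $\mathbb F_{2^{c+3}}$ and take the BCH map $\iota(\omega)=(\omega,\omega^3,\omega^5)$. To verify the property, consider the elements that occur an odd number of times. There are at most six, and their power sums of degrees $1,\dots,6$ vanish, the even degrees by squaring. By the Vandermonde determinant, none of these elements is non-zero. Their number is even, so there are none.

It follows that each such difference is non-zero and determines its unordered pair. If three of them add up to zero, their pairs coincide or form a triangle.

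Add to the given system the vacuous test $(I,\mathcal X^c\times\mathcal X^c)$. Replace each test $(T,R)$ by $(T,D_R)$, where
$$D_R=\{\iota(a,\eta)-\iota(b,\eta):(a,b)\in R,\ \eta\in\mathcal X^3\}.$$
Add the test $(J,\iota(\Omega)-\iota(\Omega))$, keep the free sets, and declare $I_0$ free. A solution $f$ of the old system gives the solution $g(x,\eta)=\iota(f(x),\eta)$.

Conversely, let $g$ solve the new system, and let $W$ be its image. Since $I_0$ is free, $|W|\ge8$. Label each pair in $W$ by the pair in $\Omega$ that its difference determines. A given label occurs at most twice at any $w$, so Lemma 3 gives an injection $\nu:W\to\Omega$.

Let $f(x)$ be the $\mathcal X^c$-component of $\nu(g(x,0))$. The test $(T,D_R)$ implies that $f$ satisfies $(T,R)$, because $R$ is reflexive and symmetric. The test coming from the vacuous one makes the $\mathcal X^3$-component of $\nu(g(x,0))$ independent of $x$. Hence $f$ also inherits the free sets. Finally, $\nu(g(x,0))$ is the common element of two labels within the image of $g(x,\cdot)$, so $f$ is read off from $g$. ∎

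**Definition 5.** A *dependency system* has a set $S$ of *sources*, a set $Z$ of *coded symbols*, and a list of *rules* $A\to w$, where $A\subseteq S\cup Z$ and $w\in(S\cup Z)\setminus A$. A set of words *satisfies* the rule if any two of its words that agree on $A$ also agree at $w$. A *solution* is a map $E:\mathcal X^S\to\mathcal X^Z$ whose graph satisfies all the rules. For a set $A'$, we write $A\to A'$ for the rules $A\to w$ with $w\in A'\setminus A$.

**Lemma 5.** For $m\ge4$ there are sets $Y$ and $Z$, depending only on $s$ and $m$, with $|Z|=m$ if $s=2$, such that the following holds. A difference system of size $N$ with $m$ tracks on $J$ can be turned into a dependency system with sources $S=J\sqcup Y$, coded symbols $Z$, and $O(N)$ rules. If the first system is solvable, so is the second. A solution of the first can be read off from any solution of the second.

*Proof.* Put $P=\mathcal X^m$. In both cases below, each free set $T$ contributes the rules
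$$(S\setminus T)\cup Z\to T.\tag{3}$$

*The case $s=2$.* Take $Z=\{z_1,\dots,z_m\}$ and $Y=\{y_p:p\in P\setminus\{0\}\}$. If $p_j=0$, impose $S\setminus\{y_p\}\to z_j$. If $p_j=1$, impose $(S\setminus\{y_p\})\cup\{z_j\}\to y_p$. These rules say exactly that flipping $y_p$ adds $p$ to $E$. Equivalently,
$$E(x,y)=g(x)+\sum_py_p\,p,\qquad\text{where } g(x)=E(x,0).$$
For each test $(T,D)$ and each $p\notin D$, impose $\big(S\setminus(T\cup\{y_p\})\big)\cup Z\to y_p$. This rule fails exactly when $g(x)-g(x')=p$ for some $x\equiv_Tx'$. The rules (3) say exactly that $T$ is free for $g$. So $E$ is a solution if and only if it has the displayed form and $g$ is a solution.

*The case $s\ge3$.* Take $|Y|=m$, so that $y\in P$. Let $Z$ be the set of all *balanced* maps $P\to\mathcal X$, that is, those taking each value $s^{m-1}$ times. For $p\in P$, put $\hat p=(z(p))_{z\in Z}$. For a pair $e=\{p,p'\}$, let $A_e$ be the set of $z\in Z$ with $z(p)=z(p')$. By symmetry, all sets $A_e$ have the same size $\lambda>0$. We need the fact that
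$$A_{e_1}\cap A_{e_2}\subseteq A_{e_3}\ \Longrightarrow\ \text{the ends of $e_3$ are connected in the graph with edges $e_1,e_2$}.\tag{4}$$
If they are not connected, assign $0$ to the component of one end and $1$ to the other points of $e_1\cup e_2\cup e_3$. Since $s^{m-1}\ge5$, this extends to a balanced map, which violates the inclusion. This proves (4). In particular, $A_e\subseteq A_{e'}$ implies $e=e'$.

In addition to (3), impose:

- (a) every rule within $Z$ that is satisfied by $\hat P=\{\hat p:p\in P\}$;
- (b) $J\cup Z\to Y$;
- (c) $(S\setminus T)\cup A_{\{p,p'\}}\to Z$, for each test $(T,D)$ and each pair with $p-p'\notin D$.

If $g$ solves the difference system, put $E(x,y)=\widehat{g(x)+y}$. Since $p\mapsto\hat p$ is injective, (3), (a) and (b) hold. Rule (c) holds because two distinct words of $\hat P$ that agree on $A_e$ must come from the pair $e$.

Conversely, let $E$ be a solution, and let $W$ be its image. The $m$ coordinate projections are balanced and determine $\hat p$, so (a) gives $|W|\le s^m$. By (b), every map $E(x,\cdot)$ is then a bijection onto $W$.

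Let two distinct words of $W$ agree exactly on $A$. For $z\notin A$, the rule $A\to z$ fails on $W$, and hence also on $\hat P$ by (a). So $A\subseteq A_e$ for some pair $e$, and $|A|\le\lambda$.

On the other hand, by convexity, each coordinate agrees on at least $s\binom{s^{m-1}}2$ pairs of $W$, with equality only if it is balanced on $W$. For $\hat P$, equality holds in every coordinate. The average of $|A|$ over the pairs of $W$ is therefore at least $\lambda$. Hence every pair of $W$ agrees on exactly some $A_e$, and every coordinate is balanced on $W$.

Label each pair of $W$ by this $e$. By (4), the labels on a triple coincide or form a triangle. They are not all equal, since no coordinate is constant on $W$. Lemma 3 gives a bijection $\nu:W\to P$ that is determined by the set $W$.

Put $g(x)=\nu(E(x,0))$. This is read off from $E$, because $W$ is the image of $E(x,\cdot)$. If $x\equiv_Tx'$ and $g(x)-g(x')\notin D$, then $(x,0)$ and $(x',0)$ violate (c) for the pair $\{g(x),g(x')\}$. So $g$ satisfies the tests, and (3) gives the free sets. ∎

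The last reduction combines two known ideas. One is to introduce a message for each coded symbol, as done by Effros, El Rouayheb and Langberg [12]. The other is to align copies of a message by auxiliary receivers, as done by Maleki, Cadambe and Jafar [13] in their equivalence for linear codes. We need an exact version for arbitrary codes.

**Lemma 6.** Consider a dependency system with $|Z|=k$, in which some $z_0\in Z$ occurs in no rule. It can be turned into a digraph $G$ whose vertices are $S\cup Z$ and $k$ further vertices per rule. If the system is solvable, then $G$ has a code of length $k$. If $\Phi$ is a code of length $k$ for $G$, then the equation $\Phi(x,E(x),0)=0$ defines a unique map $E:\mathcal X^S\to\mathcal X^Z$, and $E$ is a solution.

*Proof.* Put $T_v=\varnothing$ for $v\in S$, and $T_z=Z\setminus\{z\}$ for $z\in Z$. For each rule $A\to w$, add a vertex $\rho$ with
$$T_\rho=(S\cup Z)\setminus(A\cup\{w\}),$$
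together with $k-1$ *guards*. For a guard $v$, the set $T_v$ consists of $w$, $\rho$ and the other guards of the same rule.

Let $E$ be a solution. As $z_0$ is in no rule, we may assume that $E_{z_0}$ is the sum of the sources. Give each vertex a *parent* in $S\cup Z$. A vertex of $S\cup Z$ is its own parent, and the parent of $\rho$ is $w$. The guards of $\rho$ have as parents the $k-1$ different elements of $Z\setminus\{w\}$ if $w\in Z$, and of $Z\setminus\{z_0\}$ if $w\in S$. Let $u_t$ be the sum of the messages with parent $t$, and broadcast
$$\Phi=u_Z-E(u_S).$$
Each receiver knows all other messages with the same parent as its own, so it only needs the corresponding sum.

- A receiver in $S$ finds its sum from the coordinate $z_0$ of $\Phi$.
- A receiver in $Z$ knows $u_S$, and so finds $u_Z$.
- A guard either knows $u_S$ or finds its only missing entry $u_w$ from the coordinate $z_0$. It then finds $u_Z$.
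- The receiver $\rho$ knows $u_A$. Using $\Phi$, it learns the word $(u_S,E(u_S))$ on $A$. The rule determines this word at $w$, and hence determines $u_w$.

Conversely, let $\Phi$ be any code of length $k$. Let $X$ be uniform on $\mathcal X^V$, and put $h(T)=H(\Phi(X)\mid X_{V\setminus T})$, with logarithms to base $s$. Then $h(\varnothing)=0$ and $h\le k$. For $v\notin T$, put
$$\Delta_v(T)=h(T\cup\{v\})-h(T)=1-H\big(X_v\mid\Phi(X),X_{V\setminus(T\cup\{v\})}\big).$$
This quantity lies in $[0,1]$, does not increase as $T$ grows, and equals $1$ when $T\subseteq T_v$.

Fix a rule. Adding $w$, then $\rho$, and then the guards to the empty set gives
$$k\ge1+\Delta_\rho(\{w\})+(k-1).$$
So $\Delta_\rho(\{w\})=0$, and therefore $\Delta_\rho(T_\rho\cup\{w\})=0$. Adding $w$ and $\rho$ to $T_\rho$ in both orders now gives
$$\Delta_w(T_\rho)=\Delta_\rho(T_\rho)+\Delta_w(T_\rho\cup\{\rho\})\ge1 .$$
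Thus $x_w$ is determined by $\Phi(x)$, $x_A$ and the messages outside $S\cup Z$.

Because the receivers in $Z$ can decode, $\Phi$ is injective in $x_Z$ when the other messages are fixed. Since $|Z|=k$, it is bijective. So $E$ is well defined, and by the preceding paragraph its graph satisfies every rule. ∎

*Proof of Proposition 1.* Apply Lemmas 4 and 5, and let $k_0$ be one more than the resulting number of coded symbols. For $s=2$ this is $3c+10$. Add coded symbols that occur in no rule until there are $k$ of them, and apply Lemma 6. Take $K=I_0\cup Y\cup Z$. Each of the three reductions reads off a solution of the previous system, and $\Theta$ is the composition, extended arbitrarily to tables on which it is undefined. All three constructions take polynomial time. ∎

### C. Proof of Theorem 2

*Upper bound.* Let $\overline U$ be the disjoint union of the complements of all labelled digraphs that have at most $n$ vertices and a code of length $k$. By Lemma 1, $U$ is $(n,k)$-universal. It has at most $\sum_{j\le n}j\,2^{j(j-1)}\le2^{n^2}$ vertices.

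*The instances.* Let $k_0(s)$ be given by Proposition 1 with $c=16$, so that $k_0(2)=58$. Fix $k\ge k_0(s)$, and let $d$ be even. For $\phi:\{0,1\}^d\to\{0,1\}$, put
$$\psi_\phi(b)=\big(\phi(b),\,[|b|=0],\,[|b|=1],\,0\big),$$
where $|b|$ is the Hamming weight. We construct a program of size $O(2^{d/2})$ in which every input $b$ extends to a satisfying assignment, and every such extension has outputs $\psi_\phi(b)$.

Split the input into two halves. For $a,a'\in\{0,1\}^{d/2}$, let $\alpha_a$ indicate that the first half is $a$, and let $\beta_{a'}$ indicate that the second half is $a'$. Computing the indicators of all prefixes takes $O(2^{d/2})$ variables and local conditions. Let $\theta$ be the first output, and add variables $\beta_{a',\epsilon}=\beta_{a'}\wedge[\theta=\epsilon]$ for $\epsilon\in\{0,1\}$. For each $a$, add the single exclusion
$$\alpha_a=1\ \Longrightarrow\ \beta_{a',\epsilon}=0\ \text{ for all }(a',\epsilon)\text{ with }\epsilon\ne\phi(a,a').$$
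These exclusions hold exactly when $\theta=\phi(b)$. The other three outputs need $O(d)$ further variables and local conditions.

Lemma 2 and Proposition 1 turn this program into a digraph $G_\phi$ that has a code of length $k$ and at most $C2^{d/2}$ vertices, where $C=C(s,k)$. Choose the largest even $d$ with $2C2^{d/2}\le n$. Then $2^d>n^2/(16C^2)$.

*Gluing.* Let $U$ be $(n,k)$-universal. For each $\phi$, choose a homomorphism $\overline{G_\phi}\to\overline U$. Suppose that the homomorphisms chosen for $\phi$ and $\phi'$ agree on $K$. We claim that $\phi'$ is obtained from $\phi$ by permuting the variables.

Form $\overline{G^*}$ from disjoint copies of $\overline{G_\phi}$ and $\overline{G_{\phi'}}$ by identifying the two copies of $K$. The two homomorphisms combine to give $G^*\preccurlyeq U$. Since $G^*$ has at most $n$ vertices, it has a code $\Phi$ of length $k$.

Place $x\in\mathcal X^d$ on the input coordinates of $G_\phi$, place $x'\in\mathcal X^d$ on those of $G_{\phi'}$, and place $0$ on all other vertices outside $K$. Let $M(x,x')$ consist of the four output tracks of $\Theta(\Phi(x,x',\cdot,0))$.

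Fixing the messages outside either one of the two digraphs turns $\Phi$ into a code for that digraph. The same function $\Theta$ serves both. By Proposition 1(ii) and Lemma 2(ii), there are therefore maps $\pi,\pi':\mathcal X^d\to\mathcal X^d$ such that
$$M(x,x')=\psi_\phi\big(\delta(x,\pi(x'))\big)=\psi_{\phi'}\big(\delta(\pi'(x),x')\big)\qquad\text{for all }x,x'.$$
The second component shows that $x=\pi(x')$ if and only if $x'=\pi'(x)$. So $\pi$ is a bijection with inverse $\pi'$. Substituting $x=\pi(y)$ gives
$$\psi_\phi\big(\delta(\pi(y),\pi(x'))\big)=\psi_{\phi'}\big(\delta(y,x')\big)\qquad\text{for all }y,x'.\tag{5}$$
By the third component of (5), $\pi$ is an automorphism of the Hamming graph on $\mathcal X^d$. Every such automorphism is a permutation of the coordinates composed with permutations of the symbols in each coordinate [18, §9.2]. Hence $\delta(\pi(y),\pi(x'))$ is a fixed rearrangement of $\delta(y,x')$. The first component of (5) now proves the claim.

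*Counting.* By the claim, each map $K\to V(U)$ arises from at most $d!$ functions $\phi$. Therefore
$$|V(U)|^{|K|}\ge2^{2^d}/d!.$$
Since $|K|$ depends only on $s$ and $k$, and $2^d>n^2/(16C^2)$, the lower bound follows. ∎

Some restriction on the length is necessary. A digraph has a code of length $1$ only if it is complete, so $u_s(n,1)=1$. We have not determined the least length at which the conclusion of Theorem 2 holds.

## V. Application

### A. The Rank of an Index Code

The bound $r\le|V|$ in Corollary 1(i) is optimal up to a constant factor when $k\ge k_0(q)$.

**Theorem 3.** Fix a prime power $q$ and $k\ge k_0(q)$. For all large $n$ there is a digraph with at most $n$ vertices that has a code of length $k$ over $\mathbb F_q$, and all of whose codes of length $k$ have rank $\Omega(n)$.

*Proof.* Identify the sets $\mathbb F_q$ and $\mathbb Z_q$ by a bijection that fixes $0$. Apply Lemma 2 and Proposition 1 to a program of size $O(d)$ that computes $[|b|=0]$ as its first output. The resulting digraph has $O(d)$ vertices and a code of length $k$.

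Let $\Phi=F\circ L$ be any such code. Place $x\in\mathbb F_q^d$ on the input coordinates and $0$ on the other vertices outside $K$. For some $o$, the table $\Phi(x,\cdot,0)$ determines $[x=o]$. This table depends on $x$ only through $L(x,0,0)$. A non-zero $a$ with $L(a,0,0)=0$ would thus give the same table at $o$ and at $o+a$, which is impossible. Hence $L$ has rank at least $d$. ∎

### B. Complexity at a Fixed Length

**Theorem 4.** Fix an alphabet $\mathcal X$ of size $s\ge2$ and a length $k\ge k_0(s)$. Deciding whether a digraph $G$ satisfies $\operatorname{ind}_{\mathcal X}(G)\le k$ is NEXP-complete. In particular, this holds for one-bit messages and a broadcast of $58$ bits.

*Proof.* The table of a code can be guessed and checked in exponential time. For hardness, we use the result of Papadimitriou and Yannakakis [19] that $3$-colourability is NEXP-complete for graphs on $\{0,1\}^t$ whose adjacency relation is given by a Boolean circuit.

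Given such a circuit, write a program with inputs $a,a'\in\{0,1\}^t$ and outputs $\kappa,\kappa'\in\{0,1\}^2$ that checks the following:

- neither $\kappa$ nor $\kappa'$ is $(1,1)$;
- if $a=a'$, then $\kappa=\kappa'$;
- if $a$ and $a'$ are adjacent, then $\kappa\ne\kappa'$.

One variable and one local condition per gate suffice, together with a condition that the check accepts. Apply Lemma 2 and add two tests. The first says that the tracks of $\kappa$ depend only on the first half of the input coordinates. The second says that the tracks of $\kappa'$ depend only on the second half.

A proper $3$-colouring $\chi$ gives a solution by Lemma 2(i), with $\kappa=\chi(a)$ and $\kappa'=\chi(a')$.

Conversely, take a solution and split its input coordinates as $(x,x')$. By Lemma 2(ii), the program receives $a=\delta(x,o)$ and $a'=\delta(x',o')$ for fixed $o,o'$. By the added tests, its outputs have the form $\kappa(x)$ and $\kappa'(x')$. Every word of $\{0,1\}^t$ occurs both as $a$ and as $a'$. The second check therefore gives a single function $\chi$ with $\kappa(x)=\chi(a)$ and $\kappa'(x')=\chi(a')$. The other two checks make $\chi$ a proper $3$-colouring.

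The system still has $16$ tracks, so Proposition 1 completes the reduction. ∎
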